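\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem*{assumptionprime}{Assumption 6$'$}

\newcommand{\NSF}{\texttt{NSF}}
\newcommand{\ELF}{\texttt{ELF}\xspace}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\lmax}{\ell_{\max}}

\title{Short Proofs of Delayed-Impact Fairness Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \ELF algorithm of Weber et al.\ trains a classifier from logged data under constraints on the long-term impact of its predictions. It comes with two guarantees: it is unlikely to output an unfair model, and it is consistent, meaning that with enough data it outputs a fair one. We give short, self-contained arguments for both. The fairness guarantee is proved at full strength. The consistency guarantee is false under its printed assumptions: we exhibit an instance that meets all of them and on which the probability of success tends to zero. We correct the smoothness assumption responsible, and prove consistency of the unmodified algorithm by replacing the original convergence analysis of the cost function with one deterministic inequality.
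\end{abstract}

\section{Introduction}
\label{sec:intro}

A classifier can meet a static fairness criterion and still leave a protected group worse off years later \citep{liu}. \citet{weber} proposed \ELF to control this \emph{delayed impact} (DI) using only records of an earlier classifier's predictions and their consequences. \ELF chooses a candidate model on one part of the data, tests it on the other, and abstains if the test fails. Its analysis consists of a fairness guarantee (their Theorem~2) and a consistency guarantee (their Theorem~3). Most of the work goes into the second. That proof, adapted from \citet{metevier}, passes through five almost-sure convergence statements in order to find the limit of a discontinuous cost function, uniformly over a set of models.

In this work, we observe that the limit is not needed. \emph{A low cost forces a negative confidence bound, on either side of the discontinuity.}

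\medskip\noindent\textbf{Lending example.} Suppose a lender wants a rule under which one group's expected savings stay above a target. The fairness guarantee says that the lender will seldom deploy a rule that misses the target. Consistency says that, given enough records, it will have a fair rule to deploy. The test secures the first property however the candidate was found. The second also requires that the search not be fooled by rules that merely fit the records.

\medskip\noindent\textbf{Contributions.} We \textbf{1)} prove the fairness guarantee under its original assumptions, condensing the usual hold-out argument to one conditioning step; \textbf{2)} prove consistency, under a corrected smoothness assumption, from one inequality, the weak law of large numbers at finitely many models, and Markov's inequality; and \textbf{3)} show by counterexample that a correction is unavoidable. No result of \citet{weber} or \citet{metevier} is used, and neither is any uniform law of large numbers.

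\medskip\noindent\textbf{Limitations.} We do not prove the consistency theorem as printed, since Theorem~\ref{thm:false} refutes it. Where the original permits countable, data-dependent partitions and covers of the model space, we require finite, fixed ones. This accommodates smooth models with bounded parameters, but not arbitrary models with unbounded parameters. Like the original, our consistency proof concerns a single constraint.

\section{Problem statement}
\label{sec:problem}

We use the setting of \citet{weber} and keep their numbering of Assumptions~1--8 and Theorems~1--3. The dataset $D$ holds $n$ i.i.d.\ copies of $(X,Y,T,\widehat Y^\beta,I^\beta)$: features, a label, a sensitive attribute, the prediction of a known \emph{behavior model} $\beta$, and the impact of that prediction. A model $\pi$ predicts the discrete label $y$ on input $x$ with probability $\pi(x,y)$. Its prediction and impact are written $\widehat Y^\pi$ and $I^\pi$. The learner chooses among models $\pi_\theta$, $\theta\in\Theta$.

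\begin{assumption}\label{a:markov}
For every model $\pi$, including $\beta$, the conditional law of $\widehat Y^\pi$ given $(X,Y,T)$ is $\pi(X,\cdot)$.
\end{assumption}

\begin{assumption}\label{a:impact}
The conditional law of $I^\pi$ given $(X,Y,T)$ and $\widehat Y^\pi=y$ does not depend on $\pi$.
\end{assumption}

For $j=1,\dots,k$, fix a tolerance $\tau_j\in\mathbb R$, a level $\delta_j\in(0,1)$, and a \emph{group} $G_j$, which is an event of positive probability determined by $(X,Y,T)$. The $j$th DI objective is the real-valued function
\[
g_j(\theta)=\tau_j-\E[I^{\pi_\theta}\mid G_j],
\]
and $\theta$ is \emph{fair} for this objective if $g_j(\theta)\le0$. We drop $j$ when discussing one objective.

\subsection{Algorithmic properties}

An algorithm $a$ outputs either a model or the symbol \NSF\ (``No Solution Found''), with $g_j(\NSF)=0$. It is \emph{Seldonian} \citep{thomas} if $\Pr(g_j(a(D))\le0)\ge1-\delta_j$ for each $j$. We say that it \emph{succeeds} when $a(D)\ne\NSF$ and $g(a(D))\le0$. It is \emph{consistent} if its probability of success tends to one as $n\to\infty$.

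\section{The method of \ELF}
\label{sec:method}

\subsection{Estimates of delayed impact}

Each data point in the group yields the importance sampling estimate
\[
Z_\theta=\tau-\frac{\pi_\theta(X,\widehat Y^\beta)}{\beta(X,\widehat Y^\beta)}\,I^\beta .
\]

\begin{assumption}[Support]\label{a:support}
$\pi_\theta(x,y)=0$ wherever $\beta(x,y)=0$.
\end{assumption}

\begin{assumption}\label{a:all}
Assumption~\ref{a:support} holds throughout $\Theta$.
\end{assumption}

\begin{theorem}\label{thm:unbiased}
Under Assumptions~\ref{a:markov}--\ref{a:support}, $\E[Z_\theta\mid G]=g(\theta)$.
\emph{\textbf{Proof.} See Appendix~\ref{app:fair}.}
\end{theorem}

\subsection{Confidence bounds}

The user selects one of two bounds, \texttt{Hoeff} or \texttt{ttest}.

\begin{assumption}\label{a:bound}
For each objective: with \texttt{Hoeff}, all estimates lie in a known interval of length $B$; with \texttt{ttest}, the sample mean of the estimates for any given model is normal.
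\end{assumption}

If a sum of independent variables is normal, then each summand is normal, possibly with variance zero \citep{cramer}. So with \texttt{ttest} the individual estimates are normal. In both cases, the standard deviation $\sigma_\theta$ of $Z_\theta$ given $G$ is finite. Define the width
\[
w(N,s)=B\sqrt{\frac{\ln(1/\delta)}{2N}}\quad(\texttt{Hoeff}),
\qquad
w(N,s)=\frac{s\,t_{1-\delta,N-1}}{\sqrt N}\quad(\texttt{ttest}),
\]
where $t_{1-\delta,N-1}$ is the $(1-\delta)$-quantile of Student's distribution with $N-1$ degrees of freedom. These quantiles converge as $N\to\infty$, so they are bounded over $N\ge2$.

\begin{property}[\citealp{hoeffding,student}]\label{p:cover}
Take $N$ i.i.d.\ variables with mean $\mu$, sample mean $\bar Z$, and Bessel-corrected sample standard deviation $s$. Suppose they lie in an interval of length $B$ (\texttt{Hoeff}), or are normal and $N\ge2$ (\texttt{ttest}). Then $\Pr(\bar Z+w(N,s)<\mu)\le\delta$.
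\end{property}

\subsection{Complete algorithm}
\label{sec:alg}

\ELF splits $D$, without regard to the data values, into parts $D_c$ and $D_f$ whose sizes $n_c$ and $n_f$ tend to infinity with $n$. Let $\bar Z_c(\theta),s_c(\theta)$ and $\bar Z_f(\theta),s_f(\theta)$ be the sample mean and standard deviation of $Z_\theta$ over the group's points in each part. With $N$ the number of such points in $D_f$, put
\[
U^+(\theta)=\bar Z_c(\theta)+2w(n_f,s_c(\theta)),
\qquad
U(\theta)=\bar Z_f(\theta)+w(N,s_f(\theta)).
\]
A bound is $+\infty$ if there are too few points to compute it. Given a sample loss $\hat\ell$ computed on $D_c$ and a small constant $\xi>0$, put
\[
\cost(\theta)=
\begin{cases}
\hat\ell(\theta)&\text{if }U^+(\theta)\le-\xi/4,\\
\lmax+U^+(\theta)&\text{otherwise.}
\end{cases}
\]
The algorithm has two stages.
\begin{enumerate}
\item \emph{Candidate selection.} Let $\theta_c$ minimize $\cost$ over $\Theta$. As the algorithm presupposes, a minimizer exists and is chosen measurably.
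\item \emph{Fairness test.} Output $\theta_c$ if $U(\theta_c)\le0$, and \NSF\ otherwise. Nothing below changes if the inequality is strict.
\end{enumerate}
With $k$ objectives, $\theta_c$ is again computed from $D_c$, and it is output only if all $k$ bounds $U_j(\theta_c)$, computed on $D_f$, pass the test.

As in the consistency proof of \citet[Appendix~E]{weber}, $\lmax$ is a constant greater than the expected loss $\ell(\theta)$ of every model. Their pseudocode instead sets $\lmax=\max_\theta\hat\ell(\theta)$. Appendix~\ref{app:lmax} treats that variant.

\section{Theoretical results}
\label{sec:results}

This section states \textbf{1)} the fairness guarantee, \textbf{2)} the corrected consistency guarantee, and \textbf{3)} the failure of the uncorrected one.

\begin{theorem}[Fairness guarantee]\label{thm:fair}
Under Assumptions~\ref{a:markov}, \ref{a:impact}, \ref{a:all}, and~\ref{a:bound}, \ELF satisfies $\Pr(g_j(a(D))\le0)\ge1-\delta_j$ for every $j\in\{1,\dots,k\}$.
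\emph{\textbf{Proof.} See Appendix~\ref{app:fair}.}
\end{theorem}

For consistency, \citet{weber} add three assumptions.

\begin{assumption}\label{a:smooth}
$\Theta$ is a metric space. For every value of $D_c$, each of $g$ and $\cost$ is Lipschitz, with a common constant, on the pieces of some countable partition of $\Theta$. Each piece has a countable $\rho$-cover for every $\rho>0$.
\end{assumption}

\begin{assumption}\label{a:exists}
Some $\theta^\star\in\Theta$ has $g(\theta^\star)<-\xi$.
\end{assumption}

\begin{assumption}\label{a:loss}
For each $\theta$, $\hat\ell(\theta)\to\ell(\theta)$ almost surely.
\end{assumption}

Here a $\rho$-cover of a set is a subset that comes within distance $\rho$ of each of its points. Assumption~\ref{a:smooth} says nothing when $\Theta$ is countable, because the pieces may be singletons. It is the only assumption we change.

\begin{definition}[Regular set]
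A non-random subset $S$ of the metric space $\Theta$ is \emph{regular} if \textbf{1)} it has a finite $\rho$-cover for every $\rho>0$; \textbf{2)} $g$ is Lipschitz on $S$; and \textbf{3)} a fixed one of the functions $\cost$ and $U^+$ is $K_n$-Lipschitz on $S$ whenever it is finite. The constants $K_n<\infty$ may be random, provided they are bounded in probability.
\end{definition}

\begin{assumptionprime}
$\Theta$ is a finite union of regular sets.
\end{assumptionprime}

Assumption~6$'$ holds whenever Assumption~\ref{a:smooth} holds with finite partitions and covers, and with partitions and constants that do not depend on the data: intersect the two partitions.

We allow $U^+$ in place of $\cost$ because the cost jumps, while $U^+$ is easy to check. For example, let $\Theta\subset\mathbb R^d$ be bounded, let every $\pi_\theta(x,y)$ be $L$-Lipschitz in $\theta$, and let $Q=|I^\beta|/\beta(X,\widehat Y^\beta)$ have a finite second moment. Then $|Z_\theta-Z_{\theta'}|\le LQ\|\theta-\theta'\|$. Applying the triangle inequality to $g$, $\bar Z_c$, and $s_c$ shows that $\Theta$ is regular.

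\begin{theorem}[Consistency guarantee]\label{thm:consistent}
Under Assumptions~\ref{a:markov}--\ref{a:bound}, 6$\,'$, \ref{a:exists}, and~\ref{a:loss}, and with either bound,
\[
\lim_{n\to\infty}\Pr\big(a(D)\ne\NSF,\ g(a(D))\le0\big)=1 .
\]
\emph{\textbf{Proof.} See Appendix~\ref{app:consistent}.}
\end{theorem}

The proof follows a single margin through the algorithm. The candidate costs no more than $\theta^\star$, so its bound $U^+$ is negative by a fixed margin. A finite cover passes part of that margin to $g(\theta_c)$, and what remains exceeds the noise in the test.

\begin{theorem}[Counterexample]\label{thm:false}
There is an instance satisfying Assumptions~\ref{a:markov}--\ref{a:loss} on which \ELF, with \texttt{Hoeff} and either definition of $\lmax$, succeeds with probability at most $2^{-n/2}$ for every $n\ge2$.
\emph{\textbf{Proof.} See Appendix~\ref{app:false}.}
\end{theorem}

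The step of the original proof that this contradicts is Property~8 of \citet{weber}, which infers uniform convergence on a countable cover from convergence at each of its points. The same instance shows that Theorem~\ref{thm:consistent} fails if Assumption~6$'$ is relaxed to allow any one of countably many sets, countable covers, or data-dependent sets.

\section{Related work}
\label{sec:related}

The closest work is that of \citet{weber}, to whom the algorithm, the setting, and the original forms of Theorems~\ref{thm:unbiased}--\ref{thm:consistent} are due. Selection followed by a held-out test is the Seldonian design of \citet{thomas}, and the identity in Theorem~\ref{thm:unbiased} is standard in off-policy evaluation \citep{precup}. Appendix~\ref{app:fair} shortens these known arguments and claims no new idea.

The consistency argument originates with \citet{metevier}. We compare with it as reproduced by \citet{weber}, and make no claim about the bandit algorithm for which it was written. From it we keep the comparison with $\theta^\star$ and the use of covers. We dispense with the limiting cost function, the convergence of the cost at unfair models, its uniform version, and all almost-sure arguments.

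Passing from finitely many points to a totally bounded set by means of a stochastically bounded Lipschitz constant is classical \citep{newey,andrews}. \citet{wang} study the related problem of optimizing under a sampled expected-value constraint. Lastly, our counterexample adapts a standard obstruction to uniform laws of large numbers: among infinitely many random bits, one is constant on any finite sample. \citet{tian} give a recent use of this device.

\appendix

\section{Proofs of Theorems~\ref{thm:unbiased} and~\ref{thm:fair}: Fairness guarantee}
\label{app:fair}

\begin{proof}[Proof of Theorem~\ref{thm:unbiased}]
Let $W=(X,Y,T)$, and let $m(W,y)$ be the mean impact given $W$ and prediction $y$. By Assumption~\ref{a:impact}, it is the same for all models. Assumptions~\ref{a:markov} and~\ref{a:support} give
\[
\E[\tau-Z_\theta\mid W]
=\sum_{y:\,\beta(X,y)>0}\beta(X,y)\,\frac{\pi_\theta(X,y)}{\beta(X,y)}\,m(W,y)
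=\sum_y\pi_\theta(X,y)\,m(W,y)
=\E[I^{\pi_\theta}\mid W].
\]
The same calculation with absolute impacts shows that $Z_\theta$ is integrable on $G$. Now average over $G$, which is determined by $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Condition on $D_c$ and on which points of $D_f$ belong to group $G_j$. Then $\theta_c$ is fixed, and the test's estimates for objective $j$ are i.i.d.\ with mean $g_j(\theta_c)$. The event $g_j(a(D))>0$ requires $U_j(\theta_c)\le0<g_j(\theta_c)$, which has conditional probability at most $\delta_j$ by Property~\ref{p:cover}. Take expectations.
\end{proof}

\section{Proof of Theorem~\ref{thm:consistent}: Consistency guarantee}
\label{app:consistent}

\begin{proof}
By Assumption~6$'$, it suffices to fix a regular set $S$ and show that
\[
\Pr(\theta_c\in S\text{ and \ELF does not succeed})\to0 .
\]
The number of group points in each part of the data tends to infinity in probability. Hence, for each fixed $\theta$, Theorem~\ref{thm:unbiased} and the weak law of large numbers give $\bar Z_c(\theta)\to g(\theta)$ and $s_c(\theta)\to\sigma_\theta$, and so
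\begin{equation}\label{eq:lln}
U^+(\theta)\to g(\theta)\quad\text{in probability.}
\end{equation}

\noindent\textbf{Step 1: The candidate appears fair.}
Fix $\eta>0$ with $4\eta\le\xi/4$ and $4\eta<\lmax-\ell(\theta^\star)$. For every $\theta$,
\begin{equation}\label{eq:key}
U^+(\theta)\ \le\ \max\{-4\eta,\ \cost(\theta)-\lmax\},
\end{equation}
since the first entry of the maximum covers the first case in the definition of the cost, and the second entry covers the second. By regularity, one side of \eqref{eq:key} is $K_n$-Lipschitz on $S$. Call that side $h(\theta)$, and note that $U^+\le h$.

By \eqref{eq:lln} and Assumptions~\ref{a:exists} and~\ref{a:loss}, with probability tending to one we have $U^+(\theta^\star)\le-\xi/4$ and $\hat\ell(\theta^\star)\le\lmax-4\eta$. In that case $\cost(\theta_c)\le\cost(\theta^\star)\le\lmax-4\eta$, so \eqref{eq:key} gives $h(\theta_c)\le-4\eta$.

\medskip\noindent\textbf{Step 2: The candidate is fair.}
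Let $\alpha>0$, and let $K$ be a Lipschitz constant of $g$ on $S$. Choose $\rho>0$ so that $K\rho\le\eta$ and $\Pr(K_n\rho>\eta)\le\alpha$ for all $n$. Fix a finite $\rho$-cover $F$ of $S$. By Step~1 and \eqref{eq:lln}, with probability at least $1-\alpha-o(1)$ we have $h(\theta_c)\le-4\eta$, $K_n\rho\le\eta$, and $g\le U^+ +\eta\le h+\eta$ on $F$. If also $\theta_c\in S$, take $\theta'\in F$ within $\rho$ of it. Then
\[
g(\theta_c)\ \le\ g(\theta')+\eta\ \le\ h(\theta')+2\eta\ \le\ h(\theta_c)+3\eta\ \le\ -\eta .
\]
As $\alpha$ was arbitrary, $\Pr(\theta_c\in S,\ g(\theta_c)>-\eta)\to0$.

\medskip\noindent\textbf{Step 3: The candidate passes the test.}
We use that $\sigma_\theta$ is bounded on $S$. With \texttt{Hoeff} this is immediate, as $\sigma_\theta\le B$. With \texttt{ttest} it is checked below. Condition on $D_c$ and $N$, and suppose that $\theta_c\in S$, $g(\theta_c)\le-\eta$, and $N\ge2$. Jensen's inequality gives $\E|\bar Z_f(\theta_c)-g(\theta_c)|\le\sigma_{\theta_c}/\sqrt N$ and $\E\,s_f(\theta_c)\le\sigma_{\theta_c}$. Thus $\E|U(\theta_c)-g(\theta_c)|\le A/\sqrt N$ for a constant $A$ that depends on neither $n$ nor the data. By Markov's inequality,
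\[
\Pr\big(U(\theta_c)\ge0\mid D_c,N\big)\le\frac{A}{\eta\sqrt N}.
\]
Since $N\to\infty$ in probability, $\Pr(\theta_c\in S,\ g(\theta_c)\le-\eta,\ U(\theta_c)\ge0)\to0$. Together with Step~2, this is what we had to show.

\medskip\noindent\emph{The variance bound for \texttt{ttest}.}
Fix one $n$ with $n_c,n_f\ge2$, and condition on all of $D_c$ lying in the group. By normality, $U^+(\theta)$ has the law of $g(\theta)+\sigma_\theta V$, where the law of $V$ does not depend on $\theta$. Here $V$ is the mean of $n_c$ standard normals plus an independent width, so $p=\Pr(V\ge1)>0$. Fix $\theta_0\in S$. On $S$, the function $U^+$ is at most the finite random variable $H=h(\theta_0)+K_n\operatorname{diam}S$. Choose $R$ with $\Pr(H>R)<p$. Every $\theta\in S$ then has $g(\theta)+\sigma_\theta\le R$, for otherwise $\Pr(H>R)\ge\Pr(U^+(\theta)>R)\ge p$. Since $g$ is bounded on $S$, so is $\sigma_\theta$.
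\end{proof}

\section{Proof of Theorem~\ref{thm:false}: Counterexample}
\label{app:false}

\begin{proof}
Let $X$ be uniform on $[0,1]$, so that its binary digits $X^{(1)},X^{(2)},\dots$ are independent fair bits. Let $Y=1$, let $T$ be constant, and let the group contain everyone. The behavior model predicts $0$ or $1$ by a fair coin, and the impact of any prediction equals that prediction. Take $\tau=5/8$, any $\xi\in(0,1/8)$, and any $\delta$. Let $D_c$ consist of the odd-numbered points, and let $\hat\ell(\theta)$ be the average of $1-\pi_\theta(X,Y)$ over $D_c$.

Set $\Theta=\{\theta^\star,1,2,\dots\}$. Model $\theta^\star$ predicts $1$ with probability $3/4$ on every input, and model $r$ predicts $X^{(r)}$. Then $g(\theta^\star)=-1/8$ and $g(r)=1/8$, so $\theta^\star$ is the only fair model.

Assumptions~\ref{a:markov}--\ref{a:all} and~\ref{a:exists} hold by construction. Assumption~\ref{a:bound} holds with $B=2$, because
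\[
Z_\theta=\tfrac58-2\pi_\theta(X,1)\,\widehat Y^\beta .
\]
Assumption~\ref{a:smooth} holds with singleton pieces, and Assumption~\ref{a:loss} is the strong law of large numbers. For each $D_c$ the cost takes finitely many values, so it has a minimizer.

Each digit equals $1$ on all of $D_c$ with probability $2^{-n_c}$, independently of the others. Almost surely, then, some digit $r$ does so, and $\hat\ell(r)=0$. Except with probability $2^{-n_c}\le2^{-n/2}$, some point of $D_c$ has $\widehat Y^\beta=1$, and then $U^+(r)<U^+(\theta^\star)$. There are two cases.
\begin{itemize}
\item If $U^+(r)>-\xi/4$, both models are charged $\lmax+U^+$, so $\cost(r)<\cost(\theta^\star)$.
\item Otherwise $\cost(r)=0$. Either definition gives $\lmax\ge1/4$, so $\cost(\theta^\star)\ge\min\{1/4,\ \lmax-\xi/4\}>0$.
\end{itemize}
In both cases $\theta_c\ne\theta^\star$, and \ELF does not succeed.
\end{proof}

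This instance meets each of the three relaxations of Assumption~6$'$ listed in Section~\ref{sec:results}. \textbf{1)} $\Theta$ is a countable union of singletons, which are regular. \textbf{2)} Under the discrete metric, $\Theta$ is a countable cover of itself, and $g$ and $U^+$ are $2$-Lipschitz on it. \textbf{3)} Placing $\theta^\star$ at $0$ and model $r$ at $1/r$ gives every subset of $\Theta$ finite covers. Grouping models by their prediction probabilities on $D_c$ then yields finitely many data-dependent sets, on each of which $g$, $U^+$, and $\cost$ are constant.

\section{The other definition of $\lmax$}
\label{app:lmax}

Suppose that $\lmax=\max_\theta\hat\ell(\theta)$. Appendix~\ref{app:consistent} needs only that $\Pr(\hat\ell(\theta^\star)\le\lmax-4\eta)\to1$ for some $\eta>0$. By Assumption~\ref{a:loss}, this holds if some model has larger expected loss than $\theta^\star$. Under that proviso, Theorem~\ref{thm:consistent} holds with the same proof.

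The proviso cannot be dropped, even for two models. In Appendix~\ref{app:false}, set $Y=0$ and $\Theta=\{\theta^\star,\theta_0\}$, where $\theta_0$ predicts $1$ with probability $5/8$. Now $\lmax=\hat\ell(\theta^\star)=3/4$, and $\cost(\theta^\star)=3/4$ with probability tending to one. The estimate $Z_{\theta_0}$ is uniform on $\{\pm5/8\}$. By the central limit theorem, $\Pr(-\xi/4<U^+(\theta_0)<0)$ tends to some $q>0$, and on this event $\cost(\theta_0)<3/4$. Independently, $\bar Z_f(\theta_0)\ge0$ with probability at least $1/2$, in which case the test rejects $\theta_0$. Hence $\liminf_n\Pr(a(D)=\NSF)\ge q/2>0$.

\end{document}
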